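\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{E}
\newcommand{\PP}{\mathbb P}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\ind}{\mathbf 1}

\title{Frequency spectra beyond exchangeability: Which regimes of the Ewens--Pitman likelihood can occur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If the number of distinct values in an exchangeable sequence grows like $n^\gamma$, then its frequency spectrum converges to the Sibuya law with parameter $\gamma$. We determine what replaces this theorem for dependent data, without any mixing condition. For functions of a reversible Markov chain with nonnegative transition operator, a class that contains the exchangeable sequences, the possible limits are exactly the laws of a sum of a Sibuya$(\gamma)$ number of independent variables with a common mixed geometric law. For general stationary sequences we characterize the possible limits through periodic patterns of gaps. These results decide which asymptotic regimes of the Ewens--Pitman Maximum Likelihood Estimator can occur. Under reversibility the fitted discount has a limit at most $\gamma$, and every departure from the Sibuya$(\gamma)$ spectrum forces polynomial growth of the fitted strength and underprediction of the number of new blocks. Under stationarity alone the limit can exceed $\gamma$, and we find its exact range.
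\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background and motivations}

A sample of words, species or records is often summarized by the number $K_n$ of distinct values, or blocks, and by the numbers $M_{r,n}$ of values seen exactly $r$ times. For exchangeable data the first summary determines the second. If $K_n$ follows Heaps' law with exponent $\gamma\in(0,1)$, then $M_{r,n}/K_n$ converges to the Sibuya probability
\begin{equation}\label{eq:sibuya}
q_\gamma(r)=\frac{\gamma\,\Gamma(r-\gamma)}{r!\,\Gamma(1-\gamma)},\qquad r\ge1 .
\end{equation}
For independent observations this goes back to \citet{karlin}; see also \citet{ghp}. \citet[Theorem 2]{schweinsberg} proved it for every exchangeable partition such that $K_n$, divided by a regularly varying sequence, converges in probability to a positive constant. It is the reason why the discount $\alpha$ of the Ewens--Pitman (EP) model \citep{pitman} describes both summaries, and why the strength $\theta$ plays a minor role in the likelihood theory of \citet{franssen} and \citet{koriyama}.

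\citet{abf} studied the Maximum Likelihood Estimator (MLE) $(\hat\alpha_n,\hat\theta_n)$ when the limit $p$ of the normalized spectrum is arbitrary. They showed that $\hat\alpha_n$ tends to a number $\alpha^*$ that depends only on $p$, that $\hat\theta_n$ grows polynomially if $\alpha^*<\gamma$, and that $\hat\theta_n$ tends to $-\alpha^*$ if $\alpha^*>\gamma$. Their theorem takes $\gamma$ and $p$ as free inputs. Their examples with $\alpha^*\ne\gamma$ are either triangular arrays, such as the scaled EP model with $\theta_n=\lambda n^\beta$, or the nonstationary process of \citet{dibenedetto}. This leaves a basic question open: which pairs $(\gamma,p)$ can be produced by a mechanism that does not change over time? One would also like a reason to expect $\alpha^*<\gamma$, the sign found in all three of their datasets. Finally, they ask for a class of models that contains the exchangeable ones and escapes \eqref{eq:sibuya}, and for a way to make predictions in such a setting.

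Much less is known for dependent sequences than for exchangeable ones. \citet{chosid} and \citet{glynn} study the growth of $K_n$ for recurrent chains and regenerative sequences. \citet{rouault} finds \eqref{eq:sibuya} for words produced by a Markov source of letters, and \citet{grabchak} treat occupancy in a regime switching model. Repetition is known to bias the Good--Turing estimator, and \citet{pananjady} correct it for Markov chains with controlled mixing time. Closest to our question, \citet[Proposition 10]{debowski25} bounds $\E[M_{1,n}]$ through the increments of $\E[K_n]$ for every stationary sequence, and \citet{debowski26} studies vocabulary growth by means of Bernstein functions. To our knowledge, the set of possible spectra has not been described under either stationarity or reversibility.

\subsection{Preview of our contributions}

Table~\ref{tab:summary} summarizes the results. In Section~\ref{sec:reversible} we consider functions of a reversible Markov chain on a general state space. When the transition operator is nonnegative, Theorem~\ref{thm:reversible} identifies all possible spectra: however long its memory, such a source has the same limiting spectrum as a sequence of independent bursts of repetitions. For every reversible source we obtain $\alpha^*\le\gamma$, with equality only if $p=q_\gamma$. Polynomial growth of $\hat\theta_n$ is therefore the only alternative to the classical spectrum. Moreover, the limits of the scaled EP model are those of a single stationary ergodic sequence.

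In Section~\ref{sec:stationary} we keep only stationarity. Theorem~\ref{thm:stationary} again identifies all possible spectra. The regime $\alpha^*>\gamma$ now occurs, but only up to an explicit threshold. In Section~\ref{sec:prediction} we determine what the spectrum reveals about the future number of blocks.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Class of sequences & Limiting spectra & Values of $\alpha^*$\\
\midrule
Exchangeable & $q_\gamma$ only & $\{\gamma\}$\\
Positive reversible & exactly the laws \eqref{eq:representation} & $(0,\gamma]$\\
Reversible & restricted by Theorem~\ref{thm:reversible}(ii) & $(0,\gamma]$\\
Stationary & exactly the limits of \eqref{eq:ht} & $(0,\bar\alpha(\gamma)]$\\
\bottomrule
\end{tabular}
\caption{Spectra and limits of $\hat\alpha_n$ compatible with the Heaps exponent $\gamma$. The first row is known. The threshold $\bar\alpha(\gamma)$ is defined in \eqref{eq:alphabar}.}
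\label{tab:summary}
\end{table}

\section{Frequency spectra of reversible sources}\label{sec:reversible}
\subsection{The class of limiting spectra}

Let $X=(X_1,X_2,\dots)$ take values in a countable set of labels, and compute $K_n$ and $M_{r,n}$ from $X_{1:n}=(X_1,\dots,X_n)$. Let $p=(p_r)_{r\ge1}$ be a probability mass function. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A)}] $K_n/\{n^\gamma\ell(n)\}\toP C$, where $\gamma\in(0,1)$, $\ell$ is slowly varying and $C$ is a random variable with values in $(0,\infty)$.
\item[\textbf{(B$_0$)}] $M_{r,n}/K_n\toP p_r$ for every $r\ge1$.
\item[\textbf{(B)}] In addition to (B$_0$), we have $p_1<1$, $\sum_r p_r\log r<\infty$ and
\[
\log n\sum_{r\ge2}\left|\frac{M_{r,n}}{K_n}-p_r\right|\log r\toP0 .
\]
\end{itemize}
Assumptions (A) and (B) are those of \citet{abf}. Our classification needs only (A) and (B$_0$). We say that $p$ is \emph{attained with exponent $\gamma$} by a sequence that satisfies these two assumptions. Since $M_{r,n}=0$ for $r>n$, Assumption (B) can hold only if
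\begin{equation}\label{eq:tail}
\log n\sum_{r>n}p_r\log r\longrightarrow0 .
\end{equation}

We call $X$ a \emph{reversible source} if $X_i=\chi(Y_i)$, where $\chi$ is measurable and $(Y_i)$ is a stationary Markov chain on a standard Borel space, with marginal law $\pi$, whose transition operator $P$ is self-adjoint on $L^2(\pi)$. The source is \emph{positive} if $\langle Pf,f\rangle\ge0$ for all $f$. We assume neither irreducibility nor a spectral gap.

Exchangeable sequences are positive reversible sources: if $Y_i$ is the pair formed by the directing measure and $X_i$, then $P$ is an orthogonal projection. In the same way, random emissions and random parameters can be included in the state. Hence the reversible sources contain all hidden Markov models with a stationary reversible latent chain, and all mixtures of them. Positivity holds, for instance, if the latent chain is lazy or is a reversible continuous-time process observed at integer times. The latter case covers sampling from species frequencies that follow a reversible diffusion.

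The results are expressed through
\[
F(z)=1-\sum_{r\ge1}p_rz^r ,
\]
which equals $(1-z)^\gamma$ when $p=q_\gamma$.

\begin{theorem}\label{thm:reversible}
Let $\gamma\in(0,1)$ and let $p$ be a probability mass function on the positive integers.
\begin{enumerate}
\item[(i)] The law $p$ is attained with exponent $\gamma$ by a positive reversible source if and only if
\begin{equation}\label{eq:representation}
F(z)=\left\{\int\frac{1-z}{1-\rho z}\,m(d\rho)\right\}^{\gamma},\qquad 0\le z<1,
\end{equation}
for a probability measure $m$ on $[0,1)$. In this case the source can be chosen ergodic, with $\ell\equiv1$ and $C$ equal to any prescribed positive constant, and so that (B) holds whenever $p$ satisfies \eqref{eq:tail}.
\item[(ii)] If $p$ is attained with exponent $\gamma$ by any reversible source, then \eqref{eq:representation} holds for a probability measure $m$ on $[-1,1)$, and
\begin{equation}\label{eq:domination}
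F(z)\ge(1-z)^\gamma,\qquad 0\le z\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is in the Appendix (Sections~\ref{app:necessity} and~\ref{app:construction}). For each label we kill the chain at rate $x$ while it emits that label, and we take a Laplace transform in time with variable $s$. Reversibility implies that the transform, multiplied by $s^2$, has nonnegative imaginary part whenever $s$ and $x$ do. After summing over labels and rescaling, Heaps' law turns it into a product $s^{1-\gamma}\Psi(x)$, where $\Psi$ is $F$ up to a change of variable. The first factor can use an angle $(1-\gamma)\pi$, which leaves only $\gamma\pi$ for $\Psi$. Thus $\Psi^{1/\gamma}$ maps the upper half-plane into itself, and \eqref{eq:representation} is its integral representation.
\end{remark}

Formula \eqref{eq:representation} has a simple meaning. Let $B_1,B_2,\dots$ be independent with $\PP(B_i=k)=\int(1-\rho)\rho^{k-1}m(d\rho)$, and let $N\sim q_\gamma$ be independent of them. Then $p$ is the law of
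\[
B_1+\dots+B_N .
\]
A typical block thus looks like a Sibuya number of independent bursts. Burstiness is a familiar feature of text \citep{church}, but here it is a conclusion and not a modelling assumption. The source may have no identifiable bursts at all, since the frequency of a rare label can fluctuate on time scales comparable with $n$.

Inequality \eqref{eq:domination} can also be read directly. If each observation in $X_{1:n}$ is retained with probability $c$, the limiting fraction of blocks that survive is $F(1-c)$. The fraction found among the first $cn$ observations is $c^\gamma$. Exchangeability makes the two fractions equal, and reversibility makes the first at least as large as the second.

\subsection{The possible regimes and connection with the scaled Ewens--Pitman model}

If $p_1<1$ and $\sum_rp_r\log r<\infty$, the function
\begin{equation}\label{eq:G}
G_p(\alpha)=\frac1\alpha-\sum_{r\ge2}p_r\sum_{i=1}^{r-1}\frac1{i-\alpha},\qquad \alpha\in(0,1),
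\end{equation}
is strictly decreasing and has a unique zero $\alpha^*$. We use the following facts from \citet[Theorem 1 and Lemma A.4]{abf}. Under (A) and (B), the EP maximum likelihood estimator satisfies $\hat\alpha_n\toP\alpha^*$ and $\hat\theta_n/K_n\toP0$. If $\alpha^*>\gamma$, then $\hat\theta_n\toP-\alpha^*$. If $\alpha^*<\gamma$, then
\begin{equation}\label{eq:first-regime}
\hat\theta_n=n^\beta\{\alpha^*C\ell(n)\}^{1/(1-\alpha^*)}\{1+o_p(1)\},\qquad \beta=\frac{\gamma-\alpha^*}{1-\alpha^*}.
\end{equation}

\begin{corollary}\label{cor:reversible}
Let $X$ be a reversible source satisfying (A) and (B). Then $p_1\le\gamma$, and exactly one of the following holds:
\begin{enumerate}
\item[(a)] $p=q_\gamma$ and $\alpha^*=\gamma$;
\item[(b)] $\alpha^*<\gamma$, and $\hat\theta_n$ grows polynomially as in \eqref{eq:first-regime}.
\end{enumerate}
Conversely, for all $\alpha,\beta\in(0,1)$ and $\lambda>0$ there is an ergodic positive reversible source satisfying (A) and (B) for which
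\begin{equation}\label{eq:scaled}
\frac{K_n}{n^{\alpha+\beta(1-\alpha)}}\toP\frac{\lambda^{1-\alpha}}{\alpha},\qquad
\frac{M_{r,n}}{K_n}\toP q_\alpha(r),\qquad
\hat\alpha_n\toP\alpha,\qquad
\frac{\hat\theta_n}{\lambda n^\beta}\toP1 .
\end{equation}
\end{corollary}

All corollaries are proved in Section~\ref{app:corollaries}. The condition $\alpha^*=\gamma$ is a single linear equation in $p$, with infinitely many solutions. Corollary~\ref{cor:reversible} says that only one of them is compatible with reversibility. All other spectra lie on the same side, so the regime $\hat\theta_n\to-\alpha^*$ is excluded.

The first two limits in \eqref{eq:scaled} are those of the scaled EP model \citep[Theorem 2]{abf}. That model is not projective and so has no predictive distribution. Here the same limits, though not the same finite-sample laws, come from one stationary law on infinite sequences. The construction uses $m=\mathrm{Beta}(1-\alpha/\gamma,\alpha/\gamma)$, for which the burst sizes have law $q_{\alpha/\gamma}$. By Theorem~\ref{thm:reversible}, a reversible source can attain $q_\alpha$ with exponent $\gamma$ if and only if $\alpha\le\gamma$. This is precisely the range $0\le\beta<1$ covered by the ordinary and scaled EP models.

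\section{General stationary sequences}\label{sec:stationary}

Without reversibility a label can recur more regularly than under independent sampling. The natural summary of $p$ is now
\[
h_p(r)=\sum_{k\ge1}\min(k,r)\,p_k,\qquad r\ge1 ,
\]
which determines $p$ because $h_p(r+1)-h_p(r)=\sum_{k>r}p_k$. A \emph{pattern} is a vector $t=(t_1,\dots,t_d)$ of positive numbers, of any length, extended periodically. Its entries represent the successive gaps between occurrences of a label. Define
\begin{equation}\label{eq:ht}
h_t(r)=\frac{\sum_{i=1}^d(t_i+\dots+t_{i+r-1})^{1-\gamma}}{\sum_{i=1}^dt_i^{1-\gamma}},\qquad r\ge1 .
\end{equation}

\begin{theorem}\label{thm:stationary}
Let $\gamma\in(0,1)$. A probability mass function $p$ is attained with exponent $\gamma$ by a stationary sequence if and only if there are patterns $t^{(k)}$ such that $h_{t^{(k)}}(r)\to h_p(r)$ for every $r\ge1$. Moreover, for every pattern $t$ there is a stationary sequence that satisfies (A) and (B) with $h_p=h_t$.
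\end{theorem}

\begin{remark}
The proof is in the Appendix (Section~\ref{app:stationary}). The patterns are extracted from a single sample path by averaging over windows of many lengths. For the converse, the $j$th label follows a pattern stretched by a factor of about $j^{1/\gamma}$. Ratios like \eqref{eq:ht} also describe the tails of partial sums of regularly varying time series \citep{mikosch}, although we use no result from that theory.
\end{remark}

The constant pattern gives $h_t(r)=r^{1-\gamma}$ and turns out to be extremal. Let $\bar\alpha(\gamma)$ be the corresponding value of $\alpha^*$, that is, the solution in $(0,1)$ of
\begin{equation}\label{eq:alphabar}
\frac1\alpha=\sum_{i\ge1}\frac{(i+1)^{1-\gamma}-i^{1-\gamma}}{i-\alpha}.
\end{equation}

\begin{corollary}\label{cor:stationary}
If $p$ is attained with exponent $\gamma$ by a stationary sequence, then $h_p(r)\ge r^{1-\gamma}$ for every $r$. In particular $p_1\le2-2^{1-\gamma}$, and these bounds are sharp. Over all stationary sequences that satisfy (A) and (B) with exponent $\gamma$, the set of values of $\alpha^*$ is exactly $(0,\bar\alpha(\gamma)]$. We have $\bar\alpha(\gamma)>\gamma$, and $\alpha^*=\bar\alpha(\gamma)$ only if $h_p(r)=r^{1-\gamma}$ for every $r$.
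\end{corollary}

Hence the regime $\hat\theta_n\to-\alpha^*$ does occur for stationary data, but only in the band $\gamma<\alpha^*\le\bar\alpha(\gamma)$. For example, $\bar\alpha(1/2)\approx0.55$. Scenario D in the simulation study of \citet{abf} has $\gamma=0.3$ and $p=q_{1/2}$. No stationary sequence has these limits, because $p_1=0.5>2-2^{0.7}\approx0.38$. In contrast, the limits of their Scenario A, with $\gamma=0.7$ and the same $p$, are attained by a positive reversible source.

\section{Prediction of the number of blocks}\label{sec:prediction}

A main use of the fitted EP model is to predict $K_N$ for $N>n$ \citep{favaro}. In that model observation $i+1$ opens a new block with probability $(\theta+\alpha K_i)/(\theta+i)$, so the plug-in conditional expectation is
\begin{equation}\label{eq:predictor}
\hat K_N=\left(K_n+\frac{\hat\theta_n}{\hat\alpha_n}\right)\prod_{i=n}^{N-1}\left(1+\frac{\hat\alpha_n}{\hat\theta_n+i}\right)-\frac{\hat\theta_n}{\hat\alpha_n}.
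\end{equation}
If \eqref{eq:representation} holds with $m$ on $[0,1)$, then $F$ extends holomorphically to $\mathbb C\setminus[1,\infty)$, and we set
\[
\gamma_*(p)=\frac1\pi\sup_{\operatorname{Im}z>0}|\arg F(z)| .
\]

\begin{corollary}\label{cor:prediction}
Let $X$ be a reversible source satisfying (A) and (B), and let $c>1$. Then
\[
\hat K_{\lfloor cn\rfloor}/K_{\lfloor cn\rfloor}\toP c^{\alpha^*-\gamma},
\]
and the limit is strictly smaller than one unless $p=q_\gamma$. If the source is positive, the exponents with which positive reversible sources attain the same $p$ form exactly the interval $[\gamma_*(p),1)$. Moreover $\alpha^*\le\gamma_*(p)$, with equality if and only if $p$ is a Sibuya law.
\end{corollary}

Thus a diverging $\hat\theta_n$ repairs the fit to $K_n$ but not the forecast, and under reversibility the error has a fixed sign. The same sign applies to the Good--Turing estimator $M_{1,n}/n\approx p_1K_n/n$, since $p_1\le\gamma$ and (A) corresponds to a discovery rate $\gamma K_n/n$. Within the positive reversible class, the limiting spectrum gives a lower bound on future growth and no upper bound better than linear. When the spectrum is Sibuya, the EP forecast is asymptotically the best such lower bound.

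\section{Discussion}

The relation between Heaps' law and the frequency spectrum weakens gradually as symmetry is removed. It is an identity under exchangeability, a compound Sibuya representation for positive reversible sources, and a larger but still restricted family under stationarity. The sign given by Corollary~\ref{cor:reversible} agrees with the three datasets of \citet{abf}. We do not claim that those data are reversible. Our results concern samples in their observed order, whereas their curves for $\hat\theta_n$ are computed after random permutations.

Two questions remain open. For reversible sources that are not positive, Theorem~\ref{thm:reversible}(ii) gives the exact range of $\alpha^*$ but does not say which measures $m$ on $[-1,1)$ occur. It would also be useful to estimate $m$, or to give confidence bounds for $\gamma_*(p)$, from a finite sample.

\begin{thebibliography}{99}

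\bibitem[Anderson and Trapp(1975)]{anderson}
Anderson, W.~N. and G.~E. Trapp (1975). Shorted operators. II. \emph{SIAM J. Appl. Math.} 28, 60--71.

\bibitem[Ascolani et~al.(2026)]{abf}
Ascolani, F., M.~Beraha, and S.~Favaro (2026). Asymptotic regimes for maximum likelihood estimation in the Ewens--Pitman model: When the strength parameter matters. arXiv:2606.13554.

\bibitem[Chosid and Isaac(1978)]{chosid}
Chosid, L. and R.~Isaac (1978). On the range of recurrent Markov chains. \emph{Ann. Probab.} 6, 680--687.

\bibitem[Church and Gale(1995)]{church}
Church, K.~W. and W.~A. Gale (1995). Poisson mixtures. \emph{Nat. Lang. Eng.} 1, 163--190.

\bibitem[D\k{e}bowski(2025)]{debowski25}
D\k{e}bowski, \L. (2025). From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis. arXiv:2512.13491.

\bibitem[D\k{e}bowski(2026)]{debowski26}
D\k{e}bowski, \L. (2026). Vocabulary growth fundamentals: Bernstein functions and Hausdorff sequences. arXiv:2608.29449.

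\bibitem[Di~Benedetto et~al.(2021)]{dibenedetto}
Di~Benedetto, G., F.~Caron, and Y.~W. Teh (2021). Nonexchangeable random partition models for microclustering. \emph{Ann. Statist.} 49, 1931--1957.

\bibitem[Favaro et~al.(2009)]{favaro}
Favaro, S., A.~Lijoi, R.~H. Mena, and I.~Pr\"unster (2009). Bayesian non-parametric inference for species variety with a two-parameter Poisson--Dirichlet process prior. \emph{J. R. Stat. Soc. B} 71, 993--1008.

\bibitem[Franssen and van~der Vaart(2022)]{franssen}
Franssen, S. E. M.~P. and A.~W. van~der Vaart (2022). Empirical and full Bayes estimation of the type of a Pitman--Yor process. arXiv:2208.14255.

\bibitem[Glynn(1985)]{glynn}
Glynn, P.~W. (1985). On the range of a regenerative sequence. \emph{Stochastic Process. Appl.} 20, 105--113.

\bibitem[Gnedin et~al.(2007)]{ghp}
Gnedin, A., B.~Hansen, and J.~Pitman (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4, 146--171.

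\bibitem[Golden and Papanicolaou(1983)]{golden}
Golden, K. and G.~Papanicolaou (1983). Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.} 90, 473--491.

\bibitem[Grabchak et~al.(2018)]{grabchak}
Grabchak, M., M.~Kelbert, and Q.~Paris (2018). On the occupancy problem for a regime switching model. arXiv:1812.10147.

\bibitem[Karlin(1967)]{karlin}
Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.

\bibitem[Koriyama et~al.(2026)]{koriyama}
Koriyama, T., T.~Matsuda, and F.~Komaki (2026). Asymptotic mixed normality of maximum likelihood estimator for Ewens--Pitman partition. Preprint version, arXiv:2207.01949.

\bibitem[Mikosch and Wintenberger(2014)]{mikosch}
Mikosch, T. and O.~Wintenberger (2014). The cluster index of regularly varying sequences with applications to limit theory for functions of multivariate Markov chains. \emph{Probab. Theory Related Fields} 159, 157--196.

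\bibitem[Pananjady et~al.(2024)]{pananjady}
Pananjady, A., V.~Muthukumar, and A.~Thangaraj (2024). Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. \emph{J. Mach. Learn. Res.} 25.

\bibitem[Pitman(2006)]{pitman}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

\bibitem[Rouault(1978)]{rouault}
Rouault, A. (1978). Lois de Zipf et sources markoviennes. \emph{Ann. Inst. H. Poincar\'e B} 14, 169--188.

\bibitem[Schilling et~al.(2012)]{ssv}
Schilling, R.~L., R.~Song, and Z.~Vondra\v{c}ek (2012). \emph{Bernstein Functions: Theory and Applications} (2nd ed.). De Gruyter.

\bibitem[Schweinsberg(2010)]{schweinsberg}
Schweinsberg, J. (2010). The number of small blocks in exchangeable random partitions. \emph{ALEA} 7, 217--242.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

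\section{Proof of the necessary conditions in Theorem \ref{thm:reversible}}\label{app:necessity}

The argument has four steps:
\begin{enumerate}
\item Show that a resolvent of the killed chain preserves the upper half-plane in two variables (Lemma~\ref{lm:resolvent}).
\item Show that a limit of product form is then confined to a sector (Lemma~\ref{lm:sector}).
\item Pass from convergence in probability to convergence of expectations, by discarding states from which too many labels are likely to follow (Lemma~\ref{lm:truncation}).
\item Combine these facts to obtain \eqref{eq:representation}, and compare Dirichlet forms to obtain \eqref{eq:domination}.
\end{enumerate}
Step 1 uses the variational formula for the parallel sum of two operators \citep{anderson}, together with a half-plane property familiar from the theory of composite media \citep{golden}. The link between sectors and powers in Step 2 is standard for complete Bernstein functions \citep[Chapters 6 and 7]{ssv}.

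Let $\mathbb H$ be the open upper half-plane and $\mathbb S=\mathbb C\setminus(-\infty,0]$. Arguments and powers are principal. We quote the following representation from \citet[Theorem 6.2]{ssv}.

\begin{lemma}\label{lm:pick}
Let $\varphi$ be holomorphic on $\mathbb S$ and nonnegative on $(0,\infty)$, with $\varphi(0+)=0$ and $\operatorname{Im}\varphi\ge0$ on $\mathbb H$. Then
\begin{equation}\label{eq:pick}
\varphi(x)=bx+\int_{(0,\infty)}\frac{x}{x+v}\,\sigma(dv),
\end{equation}
where $b\ge0$ and $\sigma$ is a measure with $\int(1+v)^{-1}\sigma(dv)<\infty$.
\end{lemma}

We work in the complex space $L^2(\pi)$, with inner product linear in the first argument. The operator $L=I-P$ is self-adjoint and nonnegative, and $L1=0$. Let
\[
\Omega=\{(s,x)\in\mathbb S^2:|\arg s-\arg x|<\pi\}.
\]
This set is connected, because it is convex in the coordinates $(\log s,\log x)$. For $(s,x)\in\Omega$ the numbers $0$, $\arg s$ and $\arg x$ lie in an interval of length less than $\pi$. Hence there is a real $\psi$ such that
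\begin{equation}\label{eq:rotation}
e^{i\psi},\quad e^{i\psi}s\quad\text{and}\quad e^{i\psi}x\quad\text{have positive real parts.}
\end{equation}

\begin{lemma}\label{lm:resolvent}
Let $V$ be a bounded nonnegative self-adjoint operator. Then
\[
W_V(s,x)=s-s^2\langle(s+L+xV)^{-1}1,1\rangle
\]
is holomorphic on $\Omega$. It equals the value of
\[
Q(f)=s\|f\|^2+\langle Lf,f\rangle+x\langle V(1-f),1-f\rangle
\]
at $f=1-s(s+L+xV)^{-1}1$. For $s,x>0$ this value is the minimum of $Q$.
\end{lemma}

\begin{proof}
Write $T=s+L+xV$. By \eqref{eq:rotation}, $\operatorname{Re}\langle e^{i\psi}Tg,g\rangle\ge\operatorname{Re}(e^{i\psi}s)\|g\|^2$ for every $g$. Thus $T$ is invertible, and its inverse is holomorphic on $\Omega$. The given $f$ satisfies $T(1-f)=s1=(s+L)1$, that is,
\begin{equation}\label{eq:euler}
(s+L)f=xV(1-f).
\end{equation}
Therefore
\[
Q(f)=\langle(s+L)f,f\rangle+\langle(s+L)f,1-f\rangle=\langle(s+L)f,1\rangle=s\langle f,1\rangle=W_V(s,x).
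\]
For $s,x>0$ the functional $Q$ is convex and \eqref{eq:euler} is its Euler equation.
\end{proof}

\begin{lemma}\label{lm:sector}
Let $H_n$ be holomorphic functions on $\Omega$ such that each value $H_n(s,x)$ is a linear combination of $s$, $1$ and $x$ with nonnegative coefficients, which may depend on the point. Suppose that
\[
H_n(s,x)\to s^{1-\gamma}\Psi(x),\qquad s>0,\ x\in J,
\]
where $J\subset(0,\infty)$ is an open interval and $\Psi$ is not constant on $J$. Then $\Psi^{1/\gamma}$ extends to a holomorphic function on $\mathbb S$ that is positive on $(0,\infty)$ and has nonnegative imaginary part on $\mathbb H$.
\end{lemma}

\begin{proof}
By \eqref{eq:rotation}, $1+H_n$ takes values in $\mathbb S$. Hence $g_n=\{1+(1+H_n)^{1/2}\}^{-1}$ is holomorphic, has no zeros and is bounded by one. A holomorphic function on $\Omega$ is determined by its values on $(0,\infty)\times J$, so Montel's theorem shows that $g_n$ converges locally uniformly on $\Omega$. The limit is not identically zero, and by Hurwitz's theorem it has no zeros. It follows that $H_n=(1/g_n-1)^2-1$ converges on $\Omega$ to a holomorphic function $H$.

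Extend $\Psi$ to $\mathbb S$ by $\Psi(x)=H(1,x)$. By uniqueness, $H(s,x)=s^{1-\gamma}\Psi(x)$ on $\Omega$. The assumption on the values of $H_n$ gives $\Psi\ge0$ on $(0,\infty)$ and
\begin{equation}\label{eq:two-variable}
\operatorname{Im}\{s^{1-\gamma}\Psi(x)\}\ge0,\qquad 0\le\arg s<\pi,\ x\in\mathbb H .
\end{equation}
Taking $s=1$ and using the open mapping theorem, we get $\Psi(\mathbb H)\subset\mathbb H$. In particular $\Psi$ has no zero on $(0,\infty)$, since such a zero would have order at least two. If $\arg\Psi(x)>\gamma\pi$ for some $x\in\mathbb H$, then $(1-\gamma)\arg s+\arg\Psi(x)\in(\pi,2\pi)$ for $\arg s$ close to $\pi$, contradicting \eqref{eq:two-variable}. Hence $0<\arg\Psi\le\gamma\pi$ on $\mathbb H$. By reflection $\Psi(\mathbb S)\subset\mathbb S$, and $\Psi^{1/\gamma}$ has the stated properties.
\end{proof}

Write $b_n=n^\gamma\ell(n)$. Shifting the sequence by one step changes $K_n$ by at most one. Hence, for any stationary sequence satisfying (A), the variable $C$ is almost surely shift invariant. For a measurable set of states $A$, let $N_k(A)=\sum_{i\le k}\ind_A(Y_i)$.

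\begin{lemma}\label{lm:truncation}
Let a reversible source satisfy (A) and (B$_0$). There are $c_0>0$ and, for each $n$, a finite family $\mathcal A_n$ of disjoint measurable sets of states such that
\[
\frac{s^2}{nb_n}\sum_{k\ge1}\Bigl(1+\frac sn\Bigr)^{-k}\sum_{A\in\mathcal A_n}\E\bigl[1-z_n^{N_k(A)}\bigr]\longrightarrow c_0\,s^{1-\gamma}F(z)
\]
whenever $s>0$ and $z_n\to z\in(0,1)$.
\end{lemma}

\begin{proof}
Choose $a$ with $\PP(C\le a)>0$. Let $\PP_y$ denote the law of the chain with $Y_1=y$, and put $g(y)=\PP_y(C\le a)$. By shift invariance and the Markov property, $g(Y_i)=\PP(C\le a\mid Y_1,\dots,Y_i)$. The quantity $\E|g(Y_i)-\ind_{\{C\le a\}}|$ does not depend on $i$ and tends to zero by martingale convergence, so it vanishes. With $S=\{g=1\}$, we thus have $\{C\le a\}=\{Y_i\in S\}$ almost surely for every $i$. Define
\[
S_n=\{y\in S:\PP_y(K_n\le3ab_n)\ge1/2\}.
\]
Let $\mathcal W_n$ be a finite set of labels with $\PP(X_1\notin\mathcal W_n)\le n^{-2}$, and let $\mathcal A_n$ consist of the sets $S_n\cap\chi^{-1}(w)$, $w\in\mathcal W_n$. Put
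\[
R_n(k)=\sum_{A\in\mathcal A_n}\bigl(1-z_n^{N_k(A)}\bigr).
\]

We first find the limit of $R_n$ in probability. Let $\tau$ be the first time at which $Y_i\notin S_n$. On $\{Y_1\in S,\tau<\infty\}$ we have $Y_\tau\in S\setminus S_n$, so the strong Markov property gives
\[
\tfrac12\PP(C\le a,\ \tau\le n)\le\PP(C\le a,\ K_{2n}>3ab_n).
\]
The right-hand side tends to zero because $K_{2n}/b_n\toP2^\gamma C$. Fix $t>0$ and let $k_n=\lceil tn\rceil$. By stationarity and a union bound, $\PP(C\le a,\tau\le k_n)\to0$ as well. Hence, with probability tending to one,
\[
R_n(k_n)=\ind_{\{C\le a\}}\Bigl(K_{k_n}-\sum_{r\ge1}M_{r,k_n}z_n^r\Bigr).
\]
By (A) and (B$_0$) we conclude that
\begin{equation}\label{eq:R-limit}
R_n(\lceil tn\rceil)/b_n\toP\ind_{\{C\le a\}}\,C\,t^\gamma F(z).
\end{equation}

Next we bound moments. Let $K'_{k,n}\ge R_n(k)$ be the number of sets of $\mathcal A_n$ visited by time $k$. Put $d_n=\lfloor3ab_n\rfloor+1$, and for $j\ge0$ let $\tau_j$ be the first $k$ with $K'_{k,n}=jd_n+1$. At time $\tau_j$ the chain is in $S_n$. If $\tau_{j+1}\le n$, then more than $3ab_n$ labels appear among the $n$ observations starting at $\tau_j$, and this has conditional probability at most $1/2$. Therefore $\PP(K'_{n,n}>jd_n)\le2^{-j}$, and $K'_{n,n}/b_n$ is bounded in $L^2$. By subadditivity and stationarity there is a constant $c_1$ with
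\[
\|R_n(\lceil tn\rceil)/b_n\|_2\le c_1(1+t)
\]
for all $t>0$ and all large $n$. In particular, expectations converge in \eqref{eq:R-limit}.

The expression in the statement equals
\[
s^2\int_0^\infty\Bigl(1+\frac sn\Bigr)^{-\lceil tn\rceil}\frac{\E[R_n(\lceil tn\rceil)]}{b_n}\,dt .
\]
The integrand is at most $c_1(1+t)(1+s)^{-t}$. Dominated convergence gives the result with $c_0=\Gamma(1+\gamma)\E[C\ind_{\{C\le a\}}]$.
\end{proof}

Let $V_A$ denote multiplication by $\ind_A$, and for $z\in(0,1)$ let $D=I-(1-z)V_A$. By the Markov property,
\begin{equation}\label{eq:feynman-kac}
\E\bigl[z^{N_k(A)}\bigr]=\langle(DP)^{k-1}D1,1\rangle,\qquad k\ge1 .
\end{equation}

\begin{proof}[Proof of necessity in Theorem \ref{thm:reversible}(i)]
Since $P$ is nonnegative, it has a nonnegative square root, and $P^{1/2}1=1$. Put $\tilde V_A=P^{1/2}V_AP^{1/2}$ and $x=1-z$. Then $s+L+x\tilde V_A=1+s-P^{1/2}DP^{1/2}$. For $s>0$, the Neumann series and \eqref{eq:feynman-kac} give
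\[
W_{\tilde V_A}(s,x)=s^2\sum_{k\ge1}(1+s)^{-k-1}\E\bigl[1-(1-x)^{N_k(A)}\bigr].
\]
By Lemma~\ref{lm:truncation},
\[
\frac{n}{c_0b_n}\sum_{A\in\mathcal A_n}W_{\tilde V_A}(s/n,x)\longrightarrow s^{1-\gamma}F(1-x),\qquad s>0,\ 0<x<1 .
\]
By Lemma~\ref{lm:resolvent}, the functions on the left satisfy the assumptions of Lemma~\ref{lm:sector}. Since $F(1)=0$, Lemma~\ref{lm:pick} shows that $F(1-x)^{1/\gamma}$ has the form \eqref{eq:pick}. With $\rho=1/(1+v)$ we have
\[
\frac{x}{x+v}=\frac1{1+v}\,\frac{1-z}{1-\rho z}.
\]
Hence \eqref{eq:representation} holds, where $m$ is the sum of $b\delta_0$ and the image of $(1+v)^{-1}\sigma(dv)$ under $v\mapsto\rho$. This measure lives on $[0,1)$, and it has mass one because $F(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reversible}(ii)]
For $s,x>0$ and $z=(1+s)/(1+s+x)$ we have $s+L+xV_A=(1+s)D^{-1}-P$. The Neumann series and \eqref{eq:feynman-kac} now give
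\[
W_{V_A}(s,x)=s^2\sum_{k\ge1}(1+s)^{-k}\E\bigl[1-z^{N_k(A)}\bigr].
\]
By Lemma~\ref{lm:truncation},
\begin{equation}\label{eq:Hn}
H_n(s,x):=\frac{n}{c_0b_n}\sum_{A\in\mathcal A_n}W_{V_A}(s/n,x)\longrightarrow s^{1-\gamma}F\Bigl(\frac1{1+x}\Bigr),\qquad s,x>0 .
\end{equation}
As before, $\varphi(x)=F(1/(1+x))^{1/\gamma}$ has the form \eqref{eq:pick}. Since $\varphi(x)\to1$ as $x\to\infty$, we have $b=0$ and $\sigma$ is a probability measure. The function $F$ has positive real part in the open unit disc. Thus $\varphi$ is holomorphic on $\{|1+x|>1\}$ and real on $(-\infty,-2)$, and Stieltjes inversion gives $\sigma((2,\infty))=0$. With $z=1/(1+x)$ and $\rho=1-v\in[-1,1)$ we have $x/(x+v)=(1-z)/(1-\rho z)$, which proves \eqref{eq:representation}.

To prove \eqref{eq:domination}, fix $s,x,y>0$ and put $c=x/(1+x)$. Let $f$ be the real minimizer in Lemma~\ref{lm:resolvent} for $W_{V_A}(s,x)$. Let $\tilde f$ equal $1$ on $A$ and $f$ elsewhere. Recall that $\langle Lf,f\rangle=\frac12\E[\{f(Y_1)-f(Y_2)\}^2]$ and that $(Y_1,Y_2)$ has a symmetric law. We apply the inequality
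\[
(u-v)^2+x(1-u)^2\ge c(1-v)^2
\]
with $u=f(Y_1)$ and $v=f(Y_2)$ on the event $\{Y_1\in A,Y_2\notin A\}$. This gives
\[
\langle Lf,f\rangle+x\int_A(1-f)^2d\pi\ge c\langle L\tilde f,\tilde f\rangle .
\]
Moreover $\|f\|^2\ge\|\tilde f\|^2-\pi(A)$ and $V_A(1-\tilde f)=0$. By Lemma~\ref{lm:resolvent},
\[
W_{V_A}(s,x)+s\pi(A)\ge c\Bigl\{\frac sc\|\tilde f\|^2+\langle L\tilde f,\tilde f\rangle\Bigr\}\ge c\,W_{V_A}(s/c,y).
\]
Take $s=1/n$ and sum over the disjoint sets of $\mathcal A_n$, to get $H_n(1,x)+(c_0b_n)^{-1}\ge cH_n(1/c,y)$. By \eqref{eq:Hn}, $F(1-c)\ge c^\gamma F(1/(1+y))$. Letting $y\to\infty$ proves \eqref{eq:domination}.
\end{proof}

\section{Construction for Theorem \ref{thm:reversible} and verification of Assumptions (A)--(B)}\label{app:construction}

Write $\bar p(y)=\sum_{r>y}p_r$, and note that \eqref{eq:tail} implies $\bar p(y)=o(1/\log^2y)$. We repeatedly use the bound
\begin{equation}\label{eq:min-sum}
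\sum_{j\ge1}\min(1,vj^{-1/\kappa})\le\int_0^\infty\min(1,vy^{-1/\kappa})\,dy=\frac{v^\kappa}{1-\kappa},\qquad v>0,\ 0<\kappa<1 .
\end{equation}
The following criterion serves both here and in Section~\ref{app:stationary}.

\begin{lemma}\label{lm:criterion}
Let $X$ take values in $\{0,1,\dots\}$, and let $b_n=Cn^\gamma$ with $C>0$ constant. For each $n$, let $(Z_{j,n})_{j\ge1}$ be independent nonnegative integer variables defined on the same space as $X$. Let $D_n$ be the number of labels $j\ge1$ whose count in $X_{1:n}$ differs from $Z_{j,n}$, and put
\[
\mu_{r,n}=\sum_{j\ge1}\PP(Z_{j,n}=r),\qquad \delta_n=\sum_{r\ge1}|\mu_{r,n}/b_n-p_r| .
\]
If $\delta_n+D_n/b_n\toP0$, then (A) and (B$_0$) hold with $\ell\equiv1$. If also $p_1<1$, \eqref{eq:tail} holds and $(\delta_n+D_n/b_n)\log^2n\toP0$, then (B) holds.
\end{lemma}

\begin{proof}
Let $M^\circ_r$ be the number of $j$ with $Z_{j,n}=r$. Its variance is at most $\mu_{r,n}$. With $k=n^{\gamma/2}$, the Cauchy--Schwarz inequality gives
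\[
\sum_{r\ge1}\E|M^\circ_r-\mu_{r,n}|\le\Bigl(k\sum_{r\ge1}\mu_{r,n}\Bigr)^{1/2}+2\sum_{r>k}\mu_{r,n}.
\]
Also $\sum_{r\ge1}|M_{r,n}-M_r^\circ|\le2D_n+1$. Therefore
\[
\Delta_n:=\sum_{r\ge1}\Bigl|\frac{M_{r,n}}{b_n}-p_r\Bigr|\le\frac{2D_n+1}{b_n}+O_p\bigl\{\delta_n+n^{-\gamma/4}+\bar p(n^{\gamma/2})\bigr\}.
\]
The first claim follows, since $|K_n/b_n-1|\le\Delta_n$ and $\sum_r|M_{r,n}/K_n-p_r|\le2\Delta_n$. The expression displayed in (B) is at most $2\Delta_n\log^2n+\log n\sum_{r>n}p_r\log r$, which gives the second.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:reversible}(i)]
Let $\phi(z)=\int(1-z)(1-\rho z)^{-1}m(d\rho)$, so that $F=\phi^\gamma$. The sequence will consist of independent bursts. Since their target law may have infinite mean, we cap the parameter $\rho$, with a cap that tends to one for rare labels.

\emph{The source.} Fix $\eta>0$ with $1/\gamma-2\eta>1$. For $a>0$ and a large integer $j_0$, put $w_j=aj^{-1/\gamma}\ind_{\{j>j_0\}}$ for $j\ge1$ and $w_0=1-\sum_{j\ge1}w_j>0$. Draw $J\sim(w_j)_{j\ge0}$ and $\rho^\circ\sim m$ independently. Set $\rho=0$ if $J=0$, and otherwise
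\[
\rho=\min\{\rho^\circ,1-(j_0/J)^\eta\}.
\]
Let $\nu$ be the law of $(J,\rho)$. From the state $(j,\rho)$, which emits the label $j$, the chain stays put with probability $\rho$ and otherwise draws a fresh state from $\nu$. By the choice of $\eta$ we have $\int(1-\rho)^{-2}d\nu<\infty$. Put $\mu=\int(1-\rho)^{-1}d\nu$ and $d\pi=\{\mu(1-\rho)\}^{-1}d\nu$. Then
\[
\langle Pf,g\rangle=\int\rho f\bar g\,d\pi+\frac1\mu\int f\,d\nu\int\bar g\,d\nu .
\]
Thus $\pi$ is invariant, and $P$ is self-adjoint and nonnegative. The stationary chain is ergodic because $\langle Lf,f\rangle=\mu^{-1}\operatorname{Var}_\nu(f)$ vanishes only for constants.

Let $C=\Gamma(1-\gamma)(a/\mu)^\gamma$ and $b_n=Cn^\gamma$. We have
\[
1\le\mu\le1+a\sum_{j>j_0}j^{-1/\gamma}(j/j_0)^\eta=1+O(aj_0^{1-1/\gamma}).
\]
Given $a_0$, a sufficiently large $j_0$ therefore ensures $w_0>0$ and $\mu\le2$ for all $a\le a_0$. By continuity $a/\mu$ takes every value in $(0,a_0/2]$, so $C$ can be prescribed.

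\emph{Independent counts.} A burst is the stretch of observations from one fresh draw to the next. The initial stretch is almost surely finite. The later bursts are independent and identically distributed, and their lengths have mean $\mu$ and finite variance. Attach to them the arrival times of an independent Poisson process of unit rate. Give each of them also an ideal length, geometric with continuation probability $\rho^\circ$, which coincides with its actual length when $\rho=\rho^\circ$.

Let $u_n=n/\mu$, and let $Z_{j,n}$ be the total ideal length of the bursts with label $j$ that arrive by time $u_n$. These variables are independent over $j$, and $Z_{j,n}$ has law $\Pi_{u_nw_j}$, where $\Pi_v$ has generating function $e^{-v\phi(z)}$. Since
\[
\int_0^\infty\bigl[1-\exp\{-au_ny^{-1/\gamma}\phi(z)\}\bigr]dy=\Gamma(1-\gamma)\{au_n\phi(z)\}^\gamma=b_nF(z),
\]
we have $\int_0^\infty\Pi_{au_ny^{-1/\gamma}}(r)\,dy=b_np_r$ for $r\ge1$. Moreover $\sum_r|\Pi_v(r)-\Pi_{v'}(r)|\le2\min(1,|v-v'|)$. For $y\in(j-1,j]$ and $j>j_0$, the rates $au_ny^{-1/\gamma}$ and $u_nw_j$ differ by $O(nj^{-1-1/\gamma})$. By \eqref{eq:min-sum},
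\[
b_n\delta_n=O\bigl(n^{\gamma/(1+\gamma)}\bigr).
\]

\emph{The number of discrepancies.} We compare the random and deterministic times as in \citet[Appendix C]{abf}. By Chebyshev's inequality, with probability tending to one the burst containing $X_n$ arrives in $I_n=[u_n-n^{2/3},u_n+n^{2/3}]$. On this event a label contributes to $D_n$ only if it is the initial label, or has a burst arriving in $I_n$, or has a burst with $\rho\ne\rho^\circ$ arriving by time $u_n$.

By \eqref{eq:min-sum}, the expected number of labels of the second kind is $O(n^{2\gamma/3})$. For the third kind, put $y_n=(n^{\gamma/2}/j_0)^\eta$ and $\varepsilon_n=m((1-1/y_n,1))$. Their expected number is at most
\[
n^{\gamma/2}+\sum_{j\ge1}\min(1,u_nw_j\varepsilon_n)=n^{\gamma/2}+O(n^\gamma\varepsilon_n^\gamma).
\]
For $\rho>z$ we have $(1-z)/(1-\rho z)\ge1/2$. Hence $\varepsilon_n\le2\phi(1-1/y_n)$, and
\[
\varepsilon_n^\gamma\le2F(1-1/y_n)\le2\sum_{r\ge1}p_r\min(1,r/y_n)\le2\bigl\{y_n^{-1/2}+\bar p(y_n^{1/2})\bigr\}.
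\]
Since $y_n$ grows as a power of $n$, we obtain $\delta_n+D_n/b_n=o_p(1)$ in general, and $o_p(1/\log^2n)$ under \eqref{eq:tail}. Finally $p_1=\gamma\int(1-\rho)m(d\rho)<1$. Lemma~\ref{lm:criterion} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:stationary}}\label{app:stationary}

Both directions rest on one identity. Let $x_1<\dots<x_N$ be real numbers, and put $x_i=\infty$ for $i>N$. For $u>0$ and $r\ge1$,
\begin{equation}\label{eq:window}
\int_{\mathbb R}\min\bigl(r,\#\{i:x_i\in(y,y+u]\}\bigr)\,dy=\sum_{i=1}^N\min(x_{i+r}-x_i,u).
\end{equation}
Indeed, the integrand counts the indices $i$ such that the window contains $x_i$ but not $x_{i+r}$. For each $i$, the set of such $y$ has length $\min(x_{i+r}-x_i,u)$. For a periodic sequence $t$ we write $S_{i,r}=t_i+\dots+t_{i+r-1}$, and sums over $i$ run over one period.

\begin{proof}[Proof of necessity]
For a bounded interval $I\subset(0,\infty)$, let
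\[
R_{r,n}(I)=\sum_w\min\bigl(r,\#\{i:X_i=w,\ i/n\in I\}\bigr),
\]
where the sum is over labels. Note that $R_{r,n}((0,1])=rK_n-\sum_{k<r}(r-k)M_{k,n}$. By (A), (B$_0$), stationarity and the shift invariance of $C$,
\begin{equation}\label{eq:window-limit}
\frac{R_{r,n}(I)}{Cb_n}\toP|I|^\gamma h_p(r),\qquad b_n=n^\gamma\ell(n).
\end{equation}
Along a subsequence, the convergence holds almost surely for all $r$ and all intervals with rational endpoints. By monotonicity in $I$ it then holds for all intervals. Fix one such sample path.

Let $T$ be a positive integer. For each label in $X_{1:Tn}$, let $x_1<\dots<x_N$ be its occurrence times divided by $n$, and form the list $(x_2-x_1,\dots,x_N-x_{N-1},\infty)$. Concatenate these lists into a periodic sequence $t$ with entries in $(0,\infty]$. For a function $g$ on $(0,\infty]$, set
\[
\Lambda_r(g)=\frac1{CTb_n}\sum_ig(S_{i,r}).
\]
By \eqref{eq:window},
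\[
\sum_i\min(S_{i,r},u)=\int_{-u}^TR_{r,n}\bigl((y,y+u]\cap(0,T]\bigr)\,dy .
\]
Let $n\to\infty$ along the subsequence, and then $T\to\infty$. By \eqref{eq:window-limit} and bounded convergence, in this iterated limit
\begin{equation}\label{eq:Lambda}
\Lambda_r\{\min(\cdot,u)\}\longrightarrow u^\gamma h_p(r),\qquad u>0 .
\end{equation}
For $A>1$ define
\[
\omega(x)=\gamma(1-\gamma)\int_1^A\min(x,u)\,u^{-1-\gamma}du,\qquad e(x)=\min(x,1)+A^{-\gamma}\min(x,A).
\]
The left-hand side of \eqref{eq:Lambda} increases with $u$, so bounded convergence applies again and gives
\begin{equation}\label{eq:omega-limit}
\Lambda_r(\omega)\to\gamma(1-\gamma)h_p(r)\log A,\qquad \Lambda_r(e)\to2h_p(r)\le2r .
\end{equation}

Now truncate the gaps by $t_i'=\min(t_i,A)\ind_{\{t_i>1\}}$, and let $S'_{i,r}$ be the corresponding sums. We claim that
\begin{equation}\label{eq:gap-error}
\bigl|(S'_{i,r})^{1-\gamma}-\omega(S_{i,r})\bigr|\le(r+1)\,e(S_{i,r}).
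\end{equation}
Dropping the indices, there are three cases.
\begin{itemize}
\item If $S\le1$, then $S'=0$ and $\omega(S)\le S\le e(S)$.
\item If $1<S\le A$, then $\omega(S)=S^{1-\gamma}-\gamma-(1-\gamma)SA^{-\gamma}$, so $|S^{1-\gamma}-\omega(S)|\le e(S)$. Also $S-r\le S'\le S$, so $|S^{1-\gamma}-(S')^{1-\gamma}|\le r\le r\,e(S)$.
\item If $S>A$, both terms on the left of \eqref{eq:gap-error} lie in $[0,rA^{1-\gamma}]$, while $e(S)\ge A^{1-\gamma}$.
\end{itemize}
By \eqref{eq:omega-limit} and \eqref{eq:gap-error}, for any $A$ and $r_0$ we can choose $T$ and $n$ so that
\[
\Bigl|\frac1{CTb_n}\sum_i(S'_{i,r})^{1-\gamma}-\gamma(1-\gamma)h_p(r)\log A\Bigr|\le3r(r+1),\qquad r\le r_0 .
\]
The error does not depend on $A$, and $h_p(1)=1$. Dividing by the sum with $r=1$ and letting $A\to\infty$ gives $h_{t'}(r)\to h_p(r)$ for $r\le r_0$. By continuity, the zero entries of $t'$ can be replaced by small positive numbers. Since $r_0$ is arbitrary, the claim follows.
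\end{proof}

\begin{proof}[Proof of sufficiency]
Write $h_k=h_{t^{(k)}}$. Rescaling a pattern does not change $h_k$, so we may assume that each pattern satisfies $\sum_it_i^{1-\gamma}=(1-\gamma)\sum_it_i$. Let $\xi_k$ be the periodic subset of $\mathbb R$ with successive gaps $t^{(k)}$, translated uniformly over one period. Put
\[
g_{k,r}(y)=\E\bigl[\min\{r,\#(\xi_k\cap(0,y^{-1/\gamma}])\}\bigr].
\]
The argument for \eqref{eq:window} gives $g_{k,r}(y)=\sum_i\min(S_{i,r},y^{-1/\gamma})/\sum_it_i$, with $t=t^{(k)}$. Since $\int_0^\infty\min(S,y^{-1/\gamma})dy=S^{1-\gamma}/(1-\gamma)$, we have
\begin{equation}\label{eq:g-integral}
\int_0^\infty g_{k,r}(y)\,dy=h_k(r),\qquad g_{k,r}\le r\,g_{k,1}\le r .
\end{equation}

\emph{The sequence.} We move from one pattern to the next very slowly along the labels. Choose $2\le A_1\le A_2\le\cdots$ such that the integral of $g_{k,1}$ outside $[1/A_k,A_k]$ is at most $2^{-k}$. Fix $\eta>0$ with $1/\gamma-2\eta>1$. Choose $1=y_1<y_2<\cdots$ such that
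\[
\log(y_{k+1}/y_k)\ge2^{k+1}\log A_{k+1}\quad(k\ge1),\qquad \min_it_i^{(k+1)}\ge y_k^{-\eta}\quad(k\ge2).
\]
Let $v_k(y)$ equal one at $y_k$ and zero at the other nodes, be linear in $\log y$ between consecutive nodes, and be constant on $(0,1]$. Then $\sum_kv_k=1$, and $v_k$ is a Lipschitz function of $\log y$ with constant at most $2^{-k}/\log A_k$.

Independently for each $j\ge1$, draw $U_j$ uniformly on $(j,j+1)$, select $k$ with probability $v_k(U_j)$, and let $\zeta_j$ be a copy of $\xi_k$ multiplied by $U_j^{1/\gamma}$. If $k\ge3$ is selected, then $U_j\ge y_{k-1}$, so the entries of $t^{(k)}$ are at least $U_j^{-\eta}$. Hence there is $c>0$ such that all gaps of $\zeta_j$ are at least $cj^{1/\gamma-\eta}$. The stationary set $\zeta_j$ therefore meets a given unit interval with probability $O(j^{\eta-1/\gamma})$, which is summable in $j$. Let $X_i$ be the largest $j$ such that $\zeta_j$ meets $(i-1,i]$, and let $X_i=0$ if there is none. This defines a stationary sequence. We apply Lemma~\ref{lm:criterion} with $b_n=n^\gamma$ and $Z_{j,n}=\#(\zeta_j\cap(0,n])$.

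\emph{The number of discrepancies.} For all but a fixed finite number of $j$, the gaps of $\zeta_j$ exceed one. The count of such a label differs from $Z_{j,n}$ only if some interval $(i-1,i]$, $i\le n$, meets both $\zeta_j$ and some $\zeta_{j'}$ with $j'>j$. By independence, this has probability $O(nj^{1+2\eta-2/\gamma})$. By \eqref{eq:min-sum},
\[
\E[D_n]=O(n^\kappa),\qquad \kappa=(2/\gamma-1-2\eta)^{-1}<\gamma .
\]

\emph{The means.} A change of variable gives
\[
n^{-\gamma}\sum_{j\ge1}\E[\min(r,Z_{j,n})]=\sum_{k\ge1}\int_{n^{-\gamma}}^\infty v_k(n^\gamma y)\,g_{k,r}(y)\,dy .
\]
Extending the integrals to $(0,\infty)$ changes the sum by at most $rn^{-\gamma}$. By \eqref{eq:g-integral}, the Lipschitz bound and the choice of $A_k$, the $k$th integral then differs from $v_k(n^\gamma)h_k(r)$ by at most $r2^{1-k}$. For fixed $k$, both quantities tend to zero as $n\to\infty$, because $v_k$ vanishes beyond $y_{k+1}$. By dominated convergence the sum equals $\sum_kv_k(n^\gamma)h_k(r)+o(1)$, which tends to $h_p(r)$.

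Taking differences in $r$ gives $\mu_{r,n}/n^\gamma\to p_r$, and the case $r=1$ gives $\sum_{r\ge1}\mu_{r,n}/n^\gamma\to1$. By Scheff\'e's lemma $\delta_n\to0$, so (A) and (B$_0$) hold.

Finally, take all $t^{(k)}$ equal to a single pattern $t$, and define
\[
p_r=\int_0^\infty\PP\{\#(\xi_1\cap(0,y^{-1/\gamma}])=r\}\,dy,\qquad r\ge1 .
\]
By \eqref{eq:g-integral}, this is a probability mass function with $h_p=h_t$. The ratio $\mu_{r,n}/n^\gamma$ is the same integral over $(n^{-\gamma},\infty)$, so $\delta_n\le n^{-\gamma}$. Also $\bar p(r)\le h_t(r)/r=O(r^{-\gamma})$, which implies \eqref{eq:tail}, and $p_1=2-h_t(2)<1$. By Lemma~\ref{lm:criterion}, (B) holds.
\end{proof}

\section{Proofs of the corollaries}\label{app:corollaries}

We use that $G_{q_\alpha}(\alpha)=0$ for every $\alpha\in(0,1)$. Indeed, $\sum_{r>i}q_\alpha(r)=(i-\alpha)q_\alpha(i)/\alpha$, so the double sum in \eqref{eq:G} equals $1/\alpha$.

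\begin{proof}[Proof of Corollary \ref{cor:reversible}]
Comparing derivatives at $z=0$ in \eqref{eq:domination} gives $p_1\le\gamma$. Next,
\[
\sum_{i=1}^{r-1}\frac1{i-\gamma}=\int_0^1\frac{z-z^r}{z^{1+\gamma}(1-z)}\,dz ,
\]
and therefore
\begin{equation}\label{eq:score-gap}
G_p(\gamma)=G_p(\gamma)-G_{q_\gamma}(\gamma)=-\int_0^1\frac{F(z)-(1-z)^\gamma}{z^{1+\gamma}(1-z)}\,dz .
\end{equation}
By \eqref{eq:domination} this is nonpositive, and it vanishes only if $p=q_\gamma$. Since $G_p$ is strictly decreasing, either $p=q_\gamma$ and $\alpha^*=\gamma$, or $\alpha^*<\gamma$. In the latter case \eqref{eq:first-regime} applies.

For the converse, put $\gamma=\alpha+\beta(1-\alpha)$ and $m=\mathrm{Beta}(1-\alpha/\gamma,\alpha/\gamma)$. Expanding in moments gives $\int(1-\rho z)^{-1}m(d\rho)=(1-z)^{\alpha/\gamma-1}$, so \eqref{eq:representation} reads $F(z)=(1-z)^\alpha$. The law $q_\alpha$ has a polynomially decreasing tail and satisfies \eqref{eq:tail}. Theorem~\ref{thm:reversible}(i) with $C=\lambda^{1-\alpha}/\alpha$ gives a source satisfying (A), (B) and the first two limits in \eqref{eq:scaled}. The other two follow from $\alpha^*=\alpha$ and \eqref{eq:first-regime}.
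\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stationary}]
By concavity, $S_{i,r}^{1-\gamma}\ge r^{-\gamma}(t_i^{1-\gamma}+\dots+t_{i+r-1}^{1-\gamma})$. Summing over $i$ gives $h_t(r)\ge r^{1-\gamma}$, with equality for the constant pattern. Theorem~\ref{thm:stationary} transfers the bound to $h_p$ and shows that it is attained. The case $r=2$ bounds $p_1=2-h_p(2)$.

Since $h_p(r)/r\to0$, summation by parts gives
\begin{equation}\label{eq:G-h}
G_p(\alpha)=\frac1\alpha-\sum_{i\ge1}\frac{h_p(i+1)-h_p(i)}{i-\alpha}
=\frac1{\alpha(1-\alpha)}-\sum_{r\ge2}\frac{h_p(r)}{(r-1-\alpha)(r-\alpha)} .
\end{equation}
The last expression strictly decreases in each $h_p(r)$. Hence $\alpha^*\le\bar\alpha(\gamma)$, with equality only if $h_p(r)=r^{1-\gamma}$ for every $r$. The law $q_\gamma$ is attained by a stationary sequence satisfying (B), by Theorem~\ref{thm:reversible} with $m=\delta_0$. It has $h_{q_\gamma}(2)=2-\gamma>2^{1-\gamma}$, so $\gamma<\bar\alpha(\gamma)$.

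Now fix $\alpha\in(0,\bar\alpha(\gamma)]$ and choose $d$ with $\sum_{i<d}1/i>1/\alpha$. For $\varepsilon\in(0,1]$, let $p^\varepsilon$ be the spectrum of the pattern $t=(1,\varepsilon,\dots,\varepsilon)$ of length $d$. The function $h_t(r)$ is continuous in $\varepsilon$ and at most $dr^{1-\gamma}$. By \eqref{eq:G-h}, $G_{p^\varepsilon}(\alpha)$ is continuous in $\varepsilon$, and it is nonnegative at $\varepsilon=1$. As $\varepsilon\to0$ we have $h_t(r)\to r$ for $r\le d$, so the first expression in \eqref{eq:G-h} is negative for small $\varepsilon$. Thus $G_{p^\varepsilon}(\alpha)=0$ for some $\varepsilon$. By Theorem~\ref{thm:stationary}, this $p^\varepsilon$ is the spectrum of a stationary sequence satisfying (A) and (B).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prediction}]
Since $\hat\alpha_n\toP\alpha^*$ and $\hat\theta_n=o_p(K_n)$, formula \eqref{eq:predictor} gives $\hat K_{\lfloor cn\rfloor}/K_n\toP c^{\alpha^*}$. By (A), $K_{\lfloor cn\rfloor}/K_n\toP c^\gamma$. The first claim now follows from Corollary~\ref{cor:reversible}.

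Let the source be positive and put $\Psi(x)=F(1-x)$. Suppose that a positive reversible source attains $p$ with exponent $\gamma'$, and let $m'$ be the measure given by Theorem~\ref{thm:reversible}(i). Then $\Psi$ is the power $\gamma'$ of
\[
x\longmapsto\int\frac{x}{1-\rho+\rho x}\,m'(d\rho).
\]
This function is holomorphic on $\mathbb S$, is positive on $(0,\infty)$ and maps $\mathbb H$ into $\mathbb H$. Hence $0<\arg\Psi<\gamma'\pi$ on $\mathbb H$, and $0<\gamma_*(p)\le\gamma'$. This applies in particular to $\gamma'=\gamma$.

Conversely, if $\gamma_*(p)\le\gamma'<1$, then $\Psi^{1/\gamma'}$ satisfies the assumptions of Lemma~\ref{lm:pick}. The substitution $\rho=1/(1+v)$ of Section~\ref{app:necessity} gives \eqref{eq:representation} with exponent $\gamma'$, so $p$ is attained with that exponent.

Finally, \eqref{eq:domination} and \eqref{eq:score-gap} with exponent $\gamma_*(p)$ give $\alpha^*\le\gamma_*(p)$, with equality only if $p=q_{\gamma_*(p)}$. If $p=q_\alpha$, then $\Psi(x)=x^\alpha$ and $\alpha^*=\gamma_*(p)=\alpha$.
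\end{proof}

\end{document}
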